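# ASYMPTOTIC NORMALITY OF MULTIVARIATE RANK ORDER STATISTICS WITH ROUGH SCORES

Claude

*Autonomous unpublished manuscript*

Multivariate linear rank order statistics are shown to be asymptotically normal under a joint condition on the scores and the underlying distributions. Roughly, their orders of smoothness must add up to more than one. The scores may have unbounded variation and Chernoff–Savage growth, and the regression constants need only satisfy Noether's condition. The observations may be nonstationary functions of rapidly mixing Markov chains, subject to a bound on one-dimensional conditional densities. For i.i.d. observations in dimension at least two, scores Hölder of order $s$ and copula densities Hölder of order $t$, $0<s,t<1$, normality holds throughout these classes if and only if $s+t>1$.

*Key words and phrases.* Multivariate ranks, nonstationary arrays, mixing, Young's condition, second moment inequality.

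## 1. Introduction

Let $R_{nj}$, $1\le j\le n$, be the vectors of coordinatewise ranks of $n$ observations in $\mathbb R^k$. Rüschendorf [10, Theorem 5.1] studied the statistics

$$\sum_{j=1}^n c_{nj}\,\varphi_n\Big(\frac{R_{nj}}{n+1}\Big)\tag{1.1}$$

for nonstationary and dependent observations. He requires differentiable df's, and both the scores and the regression constants must generate convergent signed measures of bounded weighted variation.

Piecewise smooth scores and independent observations are treated in [11], [12], [13]. The differentiability condition of [10] was weakened by Segers [14] and by Bücher and Volgushev [2]. The results closest to ours are the following. Berghaus, Bücher and Volgushev [1, Theorem 3.3] admit unbounded scores of locally bounded Hardy–Krause variation, for stationary, geometrically mixing bivariate data with a twice differentiable copula. Radulović, Wegkamp and Zhao [9], extending [15], admit either scores of bounded Hardy–Krause variation and a differentiable copula or, for i.i.d. data, continuously differentiable scores and any copula. Thus these theorems all need derivatives or bounded variation of the scores. They cover neither a general Hölder function nor the indicator of $\{u_1+u_2\le1\}$. For two independent coordinates, on the other hand, Hoeffding's theorem [6] needs no smoothness of the scores.

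Our purpose is to determine how much smoothness is needed in general. We show that it can be divided between the scores and the distributions in any proportion, which may vary from place to place, provided that the total order exceeds one. Under the dependence condition of Section 2, we obtain an expansion of (1.1) with a polynomially small remainder, uniformly in the partial sums and for arbitrary regression constants. The threshold is exact. To our knowledge both facts are new.

Our theorem does not contain all the results just quoted. Its dependence condition is stronger than weak convergence of the empirical process, which is what [10] assumes. Also, some special cases of total order exactly one are covered by [9] and [10] but not here.

Section 2 contains the main tool, a second moment inequality for arbitrary functions of the ranks. Its proof is modelled on the variance formula for Skorohod integrals (cf. [7]) and uses the extraction of Bernoulli parts, as in Mineka [8]. In Section 3 we state the regularity condition and decompose the scores by scales. The threshold is the one found by Young [16] for Stieltjes integrals, and the estimates resemble the commutator estimate of [3]. In Section 4 we prove the expansion, which is a linearization in the sense of Hájek [5], and deduce asymptotic normality. In Section 5 lacunary series, as in [16], yield nonnormal limits at the threshold.

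## 2. A second moment inequality

Let $X_{nj}=(X_{nj1},\dots,X_{njk})$, $1\le j\le n$, have continuous marginal df's. Let $\bar F_{ni}$ be the average over $j$ of the df's of the $X_{nji}$, put $U_{nji}=\bar F_{ni}(X_{nji})$, and let $H_{nj}$ be the law of $U_{nj}$. The $i$th marginals of the $H_{nj}$ average to the uniform law. We usually omit the index $n$, and we put

$$N_i(t)=\#\{j:U_{ji}\le t\},\qquad N(u)=(N_1(u_1),\dots,N_k(u_k)).$$

**ASSUMPTION A.** (A1) For each $n$ there is a Markov chain $(Z_j)_{j\in\mathbb Z}$, not necessarily homogeneous and with standard Borel state spaces, such that $X_j$ is a function of $Z_j$. The coefficients of absolute regularity of these chains are bounded, uniformly in $n$, by a sequence $\beta(b)$ which is $O(b^{-p})$ for every $p$.

(A2) There are $K$ and an integer $q\ge1$ such that, for all $n,j,i$, the variable $U_{ji}$ has a conditional density $p_{ji}$ given

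$$\mathfrak G_{ji}=\sigma\big(Z_{j-q},\,Z_{j+q},\ U_{li}:0<|l-j|<q,\ 1\le l\le n\big),$$

and $E\operatorname{ess\,sup}_I p_{ji}\le K$ for all intervals $I=[x,2x]$ and $I=[1-2x,1-x]$, $0<x\le\frac14$.

It follows that $U_{ji}$ has a density bounded by $K$. By the Markov property there are a.s. no ties, so that $R_j=N(U_j)$.

**REMARK 2.1.** a) For independent observations, Assumption A only asks that the $U_{ji}$ have uniformly bounded densities. This is automatic in the i.i.d. case.

b) Let $(Y_j)$ be a stationary causal Gaussian vector autoregression of order $r$ with nonsingular innovations. Let $X_j$ consist of distinct coordinates of $Z_j=(Y_j,\dots,Y_{j-r})$, so that serial ranks are included. The chain is geometrically absolutely regular, and (A2) holds with $q=r+1$. Indeed, the standardized variable $X=X_{ji}$ is the sum of a $\mathfrak G_{ji}$-measurable part and an independent part $\sigma\xi$, where $\xi\sim N(0,1)$ and $\sigma$ is bounded below. Regard $p_{ji}$ as a function of the normal quantile $x$. Then $Ep_{ji}=1$ and

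$$E|\partial p_{ji}/\partial x|=E(|X-\xi/\sigma|\mid X=x)\le1+1/\sigma,$$

because $X-\xi/\sigma$ is independent of $X$. On this scale the intervals $I$ have bounded length.

Constants $C,c>0$ depend only on the quantities in the assumptions, and $n$ is taken large. A term is *negligible* if it is $O(n^{-p})$ for every $p$, uniformly in all indices. We fix integers $b=b_n$ such that

$$\log^2n\le b=n^{o(1)},\qquad \beta(b)\text{ is negligible}.$$

The joint law of at most $n$ blocks of the chain, separated by gaps of at least $b$, is then at negligible variation distance from the product of their laws. By Davydov's inequality [4], $|\operatorname{Cov}(Y_j,Y_l)|\le C\beta(|j-l|)^{1-2/p}\|Y_j\|_p\|Y_l\|_p$ if $Y_j$ is a function of $Z_j$ and $p>2$. Hence

$$\operatorname{Var}\sum Y_j\le C_p\sum\|Y_j\|_p^2.\tag{2.1}$$

The first lemma shows that one of the counts in $(N(u),N(v))$ can usually be changed without changing the others. Write $(u,v)=(t_1,\dots,t_{2k})$, and let $i(a)$ be the coordinate to which $t_a$ refers. Call $\{l:|l-\nu|<q\}$ the *window* at $\nu$. Let $\Gamma$ be the contribution of this window to the $2k-1$ counts other than the $a$th. It takes at most $L=(2q)^{2k-1}$ values and does not involve $t_a$. With $i=i(a)$ put

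$$\pi_{\nu a}=\sum_\gamma\min\{P(\Gamma=\gamma,U_{\nu i}\le t_a\mid\mathfrak G_{\nu i}),\,P(\Gamma=\gamma,U_{\nu i}>t_a\mid\mathfrak G_{\nu i})\},\qquad w_a=\frac1n\sum_{\nu=1}^nE\pi_{\nu a}.$$

**LEMMA 2.1.** *Under Assumption A, for all values of the other $2k-1$ arguments,*

$$\int_0^1(1+nw_a)^{-1}dt_a\le Cb/n.$$

PROOF. Let $I$ be an interval as in (A2), and let $B\subset I$ be a Borel set. Put $\Lambda=\operatorname{ess\,sup}_Ip_{\nu i}$ and $\mu_\gamma=P(\Gamma=\gamma,U_{\nu i}\in\cdot\mid\mathfrak G_{\nu i})$. Since $\mu_\gamma$ has no atoms and its density on $I$ is at most $\Lambda$,

$$\Lambda\int_B\min\{\mu_\gamma[0,t],\mu_\gamma(t,1]\}\,dt\ge\int_B\min\{\mu_\gamma[0,t],\mu_\gamma(t,1]\}\,d\mu_\gamma(t)\ge\tfrac14\mu_\gamma(B)^2.$$

Summing over $\gamma$ gives

$$P(U_{\nu i}\in B\mid\mathfrak G_{\nu i})\le\Big(4L\Lambda\int_B\pi_{\nu a}\,dt_a\Big)^{1/2}.$$

Take expectations, average over $\nu$ and apply the Cauchy–Schwarz inequality. With $\lambda$ denoting Lebesgue measure, we obtain $\lambda(B)^2\le4LK\int_Bw_a\,dt_a$. Therefore $\lambda(I\cap\{w_a\le x\})\le4LKx$ for all $x>0$, and the integral over $I$ is at most $Cn^{-1}\log n$. Finally, $O(\log n)$ such intervals cover $[1/n,1-1/n]$. □

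We write $u_{-i}$ for the coordinates of $u$ other than $u_i$.

**THEOREM 2.2.** *Let Assumption A hold. Let $\kappa_j$ be kernels on $(0,1)^k$ of mass at most one, such that $E\kappa_j(U_j,\cdot)$ has a Lebesgue density $g_j$. Let $f_j$ be measurable functions on $(0,1)^k\times\mathbb Z^k$ with $|f_j(u,z)|\le A_j(u)$, where $A_j$ is bounded by a fixed power of $n$. Suppose that for all $j,i$*

$$E\Big(\int A_j(u)\kappa_j(U_j,du)\Big)^2\le D,\qquad\int A_jg_j\,du\le P,\qquad\int\operatorname*{ess\,sup}_{u_i}(A_jg_j)\,du_{-i}\le Q.$$

*Put $\sigma_j(du)=\kappa_j(U_j,du)-g_j(u)\,du$ and $\xi_j=\int f_j(u,N(u))\,\sigma_j(du)$. Then, for all real $c_j$,*

$$E\Big(\sum c_j\xi_j\Big)^2\le Cb^5(D+PQ+n^{-1})\sum c_j^2.\tag{2.2}$$

PROOF. Since $E\xi_j^2\le4D$, the pairs with $|j-l|<2b$ contribute at most $CbD\sum c_j^2$. Since $(\sum|c_j|)^2\le n\sum c_j^2$, it suffices to show for the other pairs that

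$$|E\xi_j\xi_l|\le Cb^5PQ/n+\text{negligible}.\tag{2.3}$$

*Step 1: expansion.* Let $B_j=\{\nu:|\nu-j|<b\}$, and let $\mathfrak B$ be generated by the $Z_\nu$ with $\nu\in B_j\cup B_l$. Write $(N(u),N(v))=W+e^j+e^l$, where $e^j,e^l$ are the contributions of $B_j,B_l$. Put $\Phi(z,z')=f_j(u,z)f_l(v,z')$, and let $\Delta_a$ be the forward difference in the $a$th argument. Telescoping twice gives

$$\Phi(W+e^j+e^l)=\Phi(W)+\sum_a(e^j_a+e^l_a)\Delta_a\Phi(W)+\sum_{(a,a',y)}\Delta_a\Delta_{a'}\Phi(W+y).\tag{2.4}$$

The last sum has at most $Cb^2$ terms, and its triples are determined by $e^j+e^l$.

We integrate (2.4) with respect to $\sigma_j(du)\sigma_l(dv)$ and take expectations. The terms $\Phi(W)$ and $e^l_a\Delta_a\Phi(W)$, and also $\sigma_l$, involve only the $Z_\nu$ with $|\nu-j|\ge b$. Since $E\sigma_j=0$, their contribution is negligible. By symmetry, so is that of $e_a^j\Delta_a\Phi(W)$.

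*Step 2: second differences.* Let $w=\min_aw_a$. We claim that for all $u,v,a,a',y$,

$$\big|E(\Delta_a\Delta_{a'}\Phi(W+y)\mid\mathfrak B)\big|\le CA_j(u)A_l(v)\Big(\frac{b^2}{1+nw}+\tau\Big),\tag{2.5}$$

where $\tau$ does not depend on these arguments and $E\tau$ is negligible. This is trivial if $nw\le b^2$, so assume $nw>b^2$.

Consider the indices $\nu$ at distance at least $3b$ from $j$ and $l$. Among them, some residue class modulo $2b$ has $\sum E\pi_{\nu a}\ge(nw-12b)/(2b)$. Choose such a class for $a'$ as well, and take a median of each class with respect to these weights. From the class with the smaller median keep the indices strictly below its median. From the other keep those strictly above its median. This gives sets $J,J'$ whose elements are all at least $2b$ apart, and such that

$$\Pi=\sum_{\nu\in J}\pi_{\nu a},\qquad\Pi'=\sum_{\nu\in J'}\pi_{\nu a'}$$

have expectations at least $nw/(8b)$.

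Let $\mathfrak H\supset\mathfrak B$ be generated by the $Z_\nu$ outside the windows at $J\cup J'$, the $\mathfrak G_{\nu i(a)}$ for $\nu\in J$, and the $\mathfrak G_{\nu i(a')}$ for $\nu\in J'$. By the Markov property the windows are independent given $\mathfrak H$, and each has its conditional law given its own $\mathfrak G_{\nu i}$.

By the definition of $\pi_{\nu a}$, the contribution of the window at $\nu\in J$ to $W$ has a mixture representation. With probability $2\pi_{\nu a}$, it is a random vector to whose $a$th entry an independent fair Bernoulli variable is added. The same holds for $J'$ and $a'$. Let $V,V'$ be the numbers of windows in which these Bernoulli variables appear.

The first difference of the symmetric binomial law of order $V$ has $\ell^1$-norm at most $C(V+1)^{-1/2}$. Moreover,

$$E\big((V+1)^{-1}\mid\mathfrak H\big)\le\int_0^1e^{-2\Pi x}dx\le1\wedge\Pi^{-1},$$

and similarly for $V'$. Summation by parts in the two binomial variables yields

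$$\big|E(\Delta_a\Delta_{a'}\Phi(W+y)\mid\mathfrak H)\big|\le CA_j(u)A_l(v)\,(1\wedge\Pi^{-1}+1\wedge\Pi'^{-1}).$$

The right side depends only on $(Z_\nu:|\nu-j|,|\nu-l|\ge2b)$. The variation distance between the law of this vector and its conditional law given $\mathfrak B$ has negligible expectation. We may also treat the $\pi_{\nu a}$, $\nu\in J$, as independent, at negligible cost. Chebyshev's inequality then gives $E(1\wedge\Pi^{-1})\le6/E\Pi$, and likewise for $\Pi'$. This proves (2.5).

*Step 3: integration.* The measures $\sigma_j,\sigma_l$ and the triples in (2.4) are $\mathfrak B$-measurable. Up to a negligible error, $E(|\sigma_j|\otimes|\sigma_l|)\le4g_j\otimes g_l$. So, up to a negligible error, $|E\xi_j\xi_l|$ is at most

$$Cb^4\sum_a\iint\frac{A_j(u)g_j(u)A_l(v)g_l(v)}{1+nw_a}\,du\,dv.$$

Integrating first in $t_a$ and using Lemma 2.1, we get (2.3). □

## 3. Regularity of scores and distributions

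We measure distances on the variance stabilizing scale $\theta(t)=\frac2\pi\arcsin\sqrt t$, applied coordinatewise. Put

$$d(u,v)=\max_i|\theta(u_i)-\theta(v_i)|,\qquad\rho(u)=\min_i\min\{\theta(u_i),1-\theta(u_i)\}.$$

Thus $\rho(u)$ is of the order of $\min_i(u_i(1-u_i))^{1/2}$. Let $B(u,\delta)$ be the open $d$-ball in $(0,1)^k$. For Borel functions $\varphi_n$ on $(0,1)^k$ define the local oscillations

$$\omega_n(u,\delta)=\inf_{\ell\text{ affine}}\ \sup_{v\in B(u,\delta)}|\varphi_n(v)-\ell(\theta(v))|,\qquad\Omega_{nj}(u,\delta)=\inf_{y\in\mathbb R}\frac{|H_{nj}-y\lambda|(B(u,\delta))}{\lambda(B(u,\delta))}.$$

Here $|\cdot|$ is the total variation measure, so $H_{nj}$ need not have a density.

**ASSUMPTION B.** There are $\varepsilon\in(0,1)$ and $K$ such that, for all $n$, $j$ and $\delta>0$,

$$|\varphi_n|\le K\rho^{\varepsilon-1},\qquad\int_{\rho>2\delta}\omega_n(u,\delta)\,dH_{nj}(u)\le K\delta^\varepsilon,\tag{3.1}$$

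$$\int_{\rho>2\delta}\omega_n(u,\delta)\,\Omega_{nj}(u,\delta)\,du\le K\delta^{1+\varepsilon}.\tag{3.2}$$

Condition (3.2) is the essential one. Examples are given in Section 4.

Put $\delta_m=2^{-m}$, and define $M$ by $b^2n^{-1/2}\le\delta_M<2b^2n^{-1/2}$. Define, coordinatewise,

$$F(u)=\frac{N(u)\vee1}{n+1},\qquad\iota(u)=\frac{\lceil nu\rceil}{n+1}.$$

**LEMMA 3.1.** *Under Assumption A, outside an event of negligible probability, $F(u)$ and $\iota(u)$ lie in $B(u,\delta_M)$ for all $u$.*

PROOF. Split the indices into residue classes modulo $b$, and treat the variables in each class as independent. Apply Bernstein's inequality to each class, with error probability $2e^{-b}$, and add the deviations. This gives

$$|N_i(t)-nt|\le b(2nt(1-t))^{1/2}+b^2$$

for all $t\in\{0,1/n,\dots,1\}$, outside a negligible event. By monotonicity the bound extends to all $t$, with a constant factor. Hence $|\sqrt{F_i(t)}-\sqrt t|$ and $|\sqrt{1-F_i(t)}-\sqrt{1-t}|$ are at most $Cbn^{-1/2}$, and so $d(F(u),u)\le Cbn^{-1/2}<\delta_M$. The assertion for $\iota$ follows from $|\iota_i(u)-u_i|\le C/n$. □

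In the rest of this section Assumptions A and B hold, and we write $\varphi=\varphi_n$, $H=H_{nj}$. For $\delta\le4$, the ball $B(u,\delta)$ is a box whose $i$th side is of order $\delta(\delta+\sqrt{u_i(1-u_i)})$. Its volume therefore changes by a bounded factor if $\delta$ is doubled or $u$ is moved by $\delta$. By Fubini's theorem,

$$H\{\rho\le x\}\le Cx^2,\qquad\int_{\rho\le x}\frac{H(B(u,\delta))}{\lambda(B(u,\delta))}\,du\le C(x+\delta)^2.\tag{3.3}$$

Put $A(u,\delta)=\omega(u,\delta)$ if $\rho(u)>2\delta$, and $A(u,\delta)=\delta^{\varepsilon-1}$ otherwise. By Assumption B and (3.3), with integrals over the whole cube,

$$A(u,\delta)\le C(\rho(u)\vee\delta)^{\varepsilon-1},\qquad\int A(\cdot,\delta)\,dH\le C\delta^\varepsilon,\qquad\int A(\cdot,\delta)\Omega(\cdot,\delta)\,du\le C\delta^{1+\varepsilon}.\tag{3.4}$$

If $\delta'\le\delta\le\rho(v)\vee\delta'$ and $d(u,v)<\delta$, then

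$$A(v,2\delta')\le CA(u,4\delta),\qquad\Omega(v,2\delta)\le C\Omega(u,4\delta).\tag{3.5}$$

The first inequality follows from inclusion of balls if $\rho(u)>8\delta$, and from the first bound in (3.4) otherwise. The second follows from inclusion of balls.

Fix a smooth even probability density $\zeta$ supported in $[-\frac12,\frac12]^k$, with $\zeta(0)>0$. In the coordinates $\theta$, let $\varphi_{[m]}$ be the convolution of $\varphi1\{\rho>\delta_m\}$ with $\delta_m^{-k}\zeta(\cdot/\delta_m)$. This function is smooth and vanishes where $\rho\le\delta_m/2$. Its ordinary first and second partial derivatives are $O(\delta_m^{-3})$ and $O(\delta_m^{-5})$ respectively. Put

$$\psi_m=\varphi_{[m+1]}-\varphi_{[m]},\qquad h_m(u)=\frac{\int\zeta((\theta(v)-\theta(u))/\delta_m)\,dH(v)}{\int_{(0,1)^k}\zeta((\theta(v)-\theta(u))/\delta_m)\,dv},$$

$$A_m=A(\cdot,2\delta_m),\qquad\Omega_m=\Omega(\cdot,2\delta_m),\qquad E_m=A_m\cdot(h_m+\Omega_m).$$

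The convolution reproduces affine functions of $\theta$, and $h_m$ reproduces constant densities. Let $\nabla$ be the gradient in the coordinates $\theta$. It follows that, for $v\in B(u,\delta_m)$,

$$|\psi_m(v)|+\delta_m|\nabla\psi_m(v)|\le CA_m(u),\qquad|h_{m+1}(v)-h_m(v)|+\delta_m|\nabla h_m(v)|\le C\Omega_m(u),\tag{3.6}$$

and that

$$|H-h_m\lambda|(B(u,\delta_m))\le C\Omega_m(u)\,\lambda(B(u,\delta_m)).\tag{3.7}$$

For dyadic $x\in[\delta_m,\frac12]$ define the layer $L_x=\{x\le\rho\vee\delta_m<2x\}$. These $m$ layers partition the cube. Put $P_x=\min(\delta_m^\varepsilon,x^{1+\varepsilon})$ and $Q_x=x^{\varepsilon-1}$. Since $P_x\le\delta_m^{\varepsilon^2}x^{1-\varepsilon^2}$,

$$P_xQ_x\le\delta_m^{\varepsilon^2}.\tag{3.8}$$

**LEMMA 3.2.** *For $m\ge1$ and all $i$, $x$,*

$$\int A_m\Omega_m\,du+\int A_m\,d|H-h_m\lambda|\le C\delta_m^{1+\varepsilon},\qquad\int A_m^2\,dH\le C\delta_m^{\varepsilon^2},\tag{3.9}$$

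$$\int_{L_x}E_m\,du\le CP_x,\qquad\int\operatorname*{ess\,sup}_{u_i}(E_m1_{L_x})\,du_{-i}\le CQ_x.\tag{3.10}$$

PROOF. The first integral is bounded in (3.4). For the second, use (3.5) to bound $A_m(v)$ by $C$ times the average of $A(\cdot,4\delta_m)$ over $B(v,\delta_m)$. Then apply Fubini's theorem, (3.7) and (3.4). For the third, split at $\rho=\delta_m^\varepsilon$. By (3.3) and (3.4), the two parts are at most $C\delta_m^{\varepsilon(\varepsilon-1)}\delta_m^\varepsilon$ and $C\delta_m^{2\varepsilon^2}$.

By (3.4) and (3.9), $\int E_m\le C\delta_m^\varepsilon$. On $L_x$ we have

$$E_m(u)\le Cx^{\varepsilon-1}H(B(u,2\delta_m))/\lambda(B(u,2\delta_m)),$$

so (3.3) gives $\int_{L_x}E_m\le Cx^{1+\varepsilon}$.

For the last bound write $x=\delta_{m'}$. By (3.6),

$$E_m\le A_mh_{m'}+C\sum_{r=m'}^mA_m\Omega_r.$$

Let $u\in L_x$. By (3.5), $A_m(u)\Omega_r(u)\le CA(u',4\delta_r)\Omega(u',4\delta_r)$ for all $u'\in B(u,\delta_r)$. Average over the segment of this ball that passes through $u$ in direction $i$. Its length is at least $c\delta_rx$. Hence, by (3.4), the $r$th term contributes at most $C\delta_r^\varepsilon/x$, and these contributions add up to at most $Cx^{\varepsilon-1}$.

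Similarly, $A_m(u)h_{m'}(u)\le Cx^{\varepsilon-1}H(B(u',2x))/\lambda(B(u',2x))$ for $u'\in B(u,x)$. Here $\rho(u')<3x$, and the segment has length at least $cx^2$. By (3.3) this term also contributes at most $Cx^{\varepsilon-1}$. □

The next lemma defines the correction for ranking, although $\varphi$ need not have a derivative. With $\partial_i=\partial/\partial v_i$, put

$$G^m_{ji}(t)=\int(1\{t\le v_i\}-v_i)\,\partial_i\varphi_{[m]}(v)\,dH_j(v).$$

**LEMMA 3.3.** *There are $p>2$, $\gamma>0$ and functions $G_{ji}$ with $\int_0^1G_{ji}=0$ such that*

$$\|G^m_{ji}-G_{ji}\|_{L^p(0,1)}+\|\varphi_{[m]}-\varphi\|_{L^p(H_j)}\le C\delta_m^\gamma.$$

*In particular $\|G_{ji}\|_p\le C$.*

PROOF. The difference $G^{m+1}_{ji}-G^m_{ji}$ is the same integral with $\psi_m$ in place of $\varphi_{[m]}$. The $L^2$-norm of $t\mapsto1\{t\le v_i\}-v_i$ is $\sqrt{v_i(1-v_i)}$, and $\sqrt{v_i(1-v_i)}\,|\partial_i\psi_m|\le C|\nabla\psi_m|$. By Minkowski's inequality, (3.6) and (3.9), replacing $H$ by $h_m\lambda$ costs at most $C\delta_m^\varepsilon$ in $L^2$. After this replacement, integration by parts gives

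$$-\int(1\{t\le v_i\}-v_i)\psi_m\partial_ih_m\,dv-\Big[\int(\psi_mh_m)(t,v_{-i})\,dv_{-i}-\int\psi_mh_m\,dv\Big].$$

The first term has norm at most $C\delta_m^{-1}\int A_m\Omega_m\le C\delta_m^\varepsilon$. By (3.10), the bracket has norm at most $C\sum_x(P_xQ_x)^{1/2}\le Cm\delta_m^{\varepsilon^2/2}$. Interpolation with the uniform bound $|G_{ji}^{m+1}-G_{ji}^m|\le C\delta_m^{-3}$ gives geometric decay in $L^p$ for $p>2$ close to $2$.

Further, $|\varphi-\varphi_{[m]}|\le C\rho^{\varepsilon-1}$ everywhere, and $|\varphi-\varphi_{[m]}|\le2A_m$ where $\rho>4\delta_m$. By (3.3) and (3.9), this difference is $O(\delta_m^{\varepsilon^2/2})$ in $L^2(H)$ and bounded in $L^{2+2\varepsilon}(H)$. Interpolate again. □

## 4. Asymptotic normality of linear rank order statistics

Put $\|c\|=(\sum_jc_{nj}^2)^{1/2}$ and

$$\mu_{nj}=\int\varphi_n(\iota(u))\,dH_{nj}(u),\qquad\eta_{nj}=\varphi_n(U_{nj})-E\varphi_n(U_{nj})+\frac1n\sum_{l=1}^n\sum_{i=1}^kG_{nji}(U_{nli}).$$

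As in [10], the centering uses the scores only at the points where the statistic evaluates them.

**THEOREM 4.1.** *Let Assumptions A and B hold. There are $\gamma>0$ and $C$ such that, for all $n$ and all real regression constants,*

$$E\max_{\nu\le n}\Big|\sum_{j\le\nu}c_{nj}\Big\{\varphi_n\Big(\frac{R_{nj}}{n+1}\Big)-\mu_{nj}-\eta_{nj}\Big\}\Big|\le Cn^{-\gamma}\|c\|.\tag{4.1}$$

*For $c\ne0$ put*

$$S_n=\|c\|^{-1}\sum_{j=1}^nc_{nj}\Big\{\varphi_n\Big(\frac{R_{nj}}{n+1}\Big)-\mu_{nj}\Big\},\qquad\sigma_n^2=\|c\|^{-2}\operatorname{Var}\sum_{j=1}^nc_{nj}\eta_{nj}.$$

*Then $\sigma_n$ is bounded. If $\max_j|c_{nj}|/\|c\|\to0$, the Lévy distance between the law of $S_n$ and $N(0,\sigma_n^2)$ tends to zero. In particular, $S_n/\sigma_n\Rightarrow N(0,1)$ if also $\liminf\sigma_n>0$.*

Call an array $(\xi_j)$ *small* if $E\max_\nu|\sum_{j\le\nu}c_j\xi_j|\le Cn^{-\gamma}\|c\|$ for some $\gamma>0$ and all $c$. Each of the following is sufficient:

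$$\text{(i) }\ \max_jE|\xi_j|\le Cn^{-1/2-\gamma};\qquad\text{(ii) }\ E\Big(\sum c_j\xi_j\Big)^2\le Cn^{-\gamma}\|c\|^2\ \text{ for all }c.$$

For (i) use $\sum|c_j|\le n^{1/2}\|c\|$. For (ii) decompose $\{1,\dots,\nu\}$ into dyadic intervals, which costs only a factor $C\log^2n$ in the second moment. Terms bounded by a power of $n$ need only be estimated on the event of Lemma 3.1.

We first treat smooth scores. Put $\alpha_i(t)=N_i(t)/n-t$.

**LEMMA 4.2.** *Let Assumption A hold, and let $\psi$ have first and second partial derivatives bounded by $Cn^{1/4}$ and $Cn^{5/12}$ respectively. Then the array*

$$\psi(F(U_j))-\psi(U_j)-\sum_i\int\partial_i\psi(v)\,\alpha_i(v_i)\,dH_j(v)$$

*is small.*

PROOF. By Taylor's formula and Lemma 3.1,

$$\psi(F(U_j))-\psi(U_j)=\sum_i\partial_i\psi(U_j)\alpha_i(U_{ji})+O(b^4n^{-7/12}).$$

The error satisfies (i). For fixed $i$, what remains is $\xi_j=n^{-1}\sum_lT_{jl}(U_j,U_l)$, where

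$$T_{jl}(x,y)=\int\partial_i\psi(v)\big(1\{y_i\le v_i\}-P(U_{li}\le v_i)\big)\,d(\epsilon_x-H_j)(v)$$

and $\epsilon_x$ is the unit mass at $x$. This kernel is $O(n^{1/4})$ and is centered in each argument. So $ET_{jl}T_{j'l'}$ is negligible unless each of the four indices is within $b$ of another one. The number of such pairs $(l,l')$ is at most $Cnb$ if $|j-j'|<b$, and at most $Cb^2$ otherwise. Hence $E(\sum c_j\xi_j)^2\le Cb^2n^{-1/2}\|c\|^2$. □

PROOF OF THEOREM 4.1. It suffices to consider large $n$. Choose $m_0$ with $\delta_{m_0}$ of order $n^{-1/12}$, and redefine the last piece as $\psi_M=\varphi-\varphi_{[M]}$. Then

$$\varphi=\varphi_{[m_0]}+\sum_{m=m_0}^M\psi_m.$$

*Step 1: the smooth part.* Lemma 4.2 applies to $\varphi_{[m_0]}$, and

$$\int\partial_i\varphi_{[m_0]}(v)\alpha_i(v_i)\,dH_j(v)=\frac1n\sum_lG^{m_0}_{ji}(U_{li}).$$

By Lemma 3.3 and (2.1), replacing $G_{ji}^{m_0}$ by $G_{ji}$ produces an array that satisfies (i). Likewise, replacing the centered variable $\varphi_{[m_0]}(U_j)$ by the centered variable $\varphi(U_j)$ produces one that satisfies (ii). Also $\varphi_{[m_0]}\circ\iota-\varphi_{[m_0]}=O(n^{-3/4})$. Therefore

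$$\varphi_{[m_0]}(F(U_j))-\int\varphi_{[m_0]}\circ\iota\,dH_j-\eta_j$$

is small. Since there are $O(\log n)$ further pieces, (4.1) will follow if $\psi_m(F(U_j))-\int\psi_m\circ\iota\,dH_j$ is small, uniformly in $m_0\le m\le M$.

*Step 2: decomposition of a rough piece.* Write $\psi=\psi_m$, $h=h_m$, $U=U_j$ and $H=H_j$. Call a point of $\{1/(n+1),\dots,n/(n+1)\}^k$ *admissible for $u$* if it lies in $B(u,\delta_M)$. For admissible $v,v'$,

$$|\psi(v)|\le Cb^2A_m(u),\qquad|\psi(v)-\psi(v')|\le Cb^2A_m(u)\frac{\delta_M}{\delta_m},\qquad|h(v)-h(u)|\le C\Omega_m(u)\frac{\delta_M}{\delta_m}.\tag{4.2}$$

These bounds follow from (3.6), except for the first two when $m=M$. In that case $|\psi(v)|\le2A_M(u)$ if $\rho(u)>4\delta_M$, and otherwise $|\psi(v)|\le Cn^{(1-\varepsilon)/2}\le Cb^2\delta_M^{\varepsilon-1}$.

Write the minimum of the measures $H$ and $h\lambda$ both as $\chi H$ and as $g\lambda$. Then $0\le\chi\le1$ and $g\le h$, and both $(1-\chi)H$ and $(h-g)\lambda$ are dominated by $|H-h\lambda|$. We have

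$$\psi(F(U))-\int\psi\circ\iota\,dH=\xi^{(1)}+\dots+\xi^{(5)},$$

where

$$\begin{aligned}
\xi^{(1)}&=\chi(U)\psi(F(U))-\int(\psi\circ F)\,g\,du,\\
\xi^{(2)}&=(1-\chi(U))\psi(\iota(U))-\int(1-\chi)(\psi\circ\iota)\,dH,\\
\xi^{(3)}&=(1-\chi(U))\{\psi(F(U))-\psi(\iota(U))\}+\int(\psi\circ F-\psi\circ\iota)(g-h)\,du,\\
\xi^{(4)}&=\int(\psi\circ F)(h-h\circ F)\,du-\int(\psi\circ\iota)(h-h\circ\iota)\,du,\\
\xi^{(5)}&=\int(\psi h)\circ F\,du-\int(\psi h)\circ\iota\,du.
\end{aligned}$$

By (4.2) and (3.9), up to a negligible term,

$$E|\xi^{(3)}|+E|\xi^{(4)}|\le Cb^2\frac{\delta_M}{\delta_m}\,\delta_m^{1+\varepsilon}\le Cb^4n^{-1/2}\delta_m^\varepsilon.$$

So these two arrays satisfy (i). The variables $\xi^{(2)}_j$ are centered functions of $U_j$, with variances at most $Cb^4\delta_m^{\varepsilon^2}$. Their covariances at lags of at least $b$ are negligible, so (ii) holds.

*Step 3: the term $\xi^{(1)}$.* Fix a layer $L_x$, and apply Theorem 2.2 with $\kappa_j(y,\cdot)=\chi(y)\epsilon_y$. Let $f_j(u,z)=1_{L_x}(u)\psi((z\vee1)/(n+1))$ if the argument of $\psi$ is admissible for $u$, and $f_j(u,z)=0$ otherwise. The envelope is $Cb^2A_m1_{L_x}$, and $g\le h$. By (3.8)–(3.10) we may take

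$$D+PQ\le Cb^4\delta_m^{\varepsilon^2}.$$

On the event of Lemma 3.1, the sum of the resulting arrays over the $m$ layers is $\xi^{(1)}$. Thus $\xi^{(1)}$ is small.

*Step 4: the term $\xi^{(5)}$.* Fix $j$ and put $\Psi=\psi h$. Let $F^{(i)}(u)$ have the first $i$ coordinates of $\iota(u)$ and the remaining coordinates of $F(u)$. Thus $F^{(0)}=F$ and $F^{(k)}=\iota$.

Let $\kappa_l(y,\cdot)$ be the law of a point whose $i$th coordinate is $y_i$ and whose other coordinates are independent and uniform. Then $g_l(u)$ is the density of $U_{li}$ at $u_i$, so $g_l\le K$ and $\sum_lg_l=n$. The ranks $R_{1i},\dots,R_{ni}$ form a permutation of $1,\dots,n$. Therefore

$$\int\Psi\circ F^{(i)}du-\int\Psi\circ F^{(i-1)}du=\frac1n\sum_l\int\Psi(F^{(i-1)}(u))\,\{\kappa_l(U_l,du)-g_l(u)\,du\}.$$

The integrand is a function of $u$ and $N(u)$. Restrict it to a layer and to admissible arguments, as in Step 3. By (4.2) its envelope is $Cb^2E_m1_{L_x}$. By (3.10),

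$$E\Big(\int(E_m1_{L_x})(U_{li},u_{-i})\,du_{-i}\Big)^2\le CP_xQ_x.$$

So again $D+PQ\le Cb^4\delta_m^{\varepsilon^2}$. Apply Theorem 2.2 with $c_l=1/n$, and sum over $i$ and the layers. We get

$$E|\xi^{(5)}|\le Cb^5n^{-1/2}(\delta_m^{\varepsilon^2}+n^{-1})^{1/2}.$$

Thus (i) holds, and (4.1) is proved.

*Step 5: normality.* Let $\|c\|=1$. Then $\sum c_j\eta_j=\sum(Y_j-EY_j)$, where

$$Y_j=c_j\varphi(U_j)+\frac1n\sum_{l,i}c_lG_{li}(U_{ji}).$$

By Lemma 3.3, $\|Y_j\|_p\le Cd_j$ with $d_j=|c_j|+n^{-1/2}$. Here $\sum d_j^2\le4$, so $\sigma_n\le C$ by (2.1).

Suppose now that $d=\max d_j\to0$. By (2.1) with an exponent in $(2,p)$, the variance of $\sum Y_j1\{|Y_j|>\tau d_j\}$ tends to zero as $\tau\to\infty$, uniformly in $n$. We may therefore assume that the $Y_j$ are centered and that $|Y_j|\le Cd_j$.

If $j_1\le\dots\le j_4$ have largest gap $r$, then, with $\beta(0)=1$,

$$|EY_{j_1}\cdots Y_{j_4}|\le|EY_{j_1}Y_{j_2}|\,|EY_{j_3}Y_{j_4}|+C\beta(r)d_{j_1}\cdots d_{j_4}.$$

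Since $\sum(r+1)^2\beta(r)<\infty$, it follows that $E(\sum_IY_j)^4\le C(\sum_Id_j^2)^2$ for every interval $I$.

Cut $\{1,\dots,n\}$ into $O(d^{-1/2})$ intervals, each with $\sum_Id_j^2\le2d^{1/2}$. Delete the last $\lceil d^{-1/4}\rceil$ terms of each, or all its terms if there are fewer. This changes the sum by $O(d^{1/4})$. The joint law of the remaining block sums is within $O(d^{-1/2}\beta(\lceil d^{-1/4}\rceil))=o(1)$ of the product law. Their variances add up to $\sigma_n^2+o(1)$, and their fourth moments add up to $O(d^{1/2})$. Lyapunov's theorem and (4.1) complete the proof. □

**EXAMPLE 1.** Let Assumption A hold, and let all the bounds below be uniform in $n$ and $j$.

a) *Shared regularity.* Let the scores be bounded and the densities of the $H_{nj}$ be bounded in $L^{p'}$, where $1\le p\le\infty$ and $1/p+1/p'=1$. Suppose that $\|\omega(\cdot,\delta)\|_p\le K\delta^s$ and $\|\Omega(\cdot,\delta)\|_{p'}\le K\delta^t$, with $s>0$ and $s+t>1$. Then Assumption B holds by Hölder's inequality.

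Since $|u_i-v_i|\le\frac\pi2d(u,v)$, this covers scores and densities that are Hölder of orders $s$ and $t$ with $s+t>1$. With $p=s=1$, it covers indicators of convex sets and all bounded coordinatewise monotone scores, for densities that are Hölder of any positive order.

b) *Arbitrary distributions.* Suppose that

$$|\partial^a\varphi|\le K\rho^{\varepsilon-1}\prod_i(u_i(1-u_i))^{-a_i}$$

for all multi-indices with $|a|\le2$. Then $\omega(u,\delta)\le C\delta^2\rho^{\varepsilon-3}$ where $\rho>2\delta$. Both integrals in Assumption B are at most $C\delta^2\int_{\rho>\delta}\rho^{\varepsilon-3}dH\le C\delta^{1+\varepsilon}$. No further condition on the $H_{nj}$ is needed, and they may be singular. Products of normal scores are included.

c) *Rough unbounded scores.* Let the $H_{nj}$ have continuously differentiable densities with $h\le K\rho^{-K}$ and $u_i(1-u_i)|\partial_ih|\le Kh\log(1/\rho)$. Nonsingular normal copulas are of this type. Suppose only that $|\varphi|\le K\rho^{\varepsilon-1}$ and that $\int_{\rho>2\delta}(\omega\wedge1)\,du\le K\delta^s$ for some $s>0$.

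Where $\rho>2\delta$, Poincaré's inequality bounds $\Omega(u,\delta)$ by $C\delta$ times the average of $|\nabla h|$ over $B(u,\delta)$. Also $|\nabla h|\le Ch\rho^{-1}\log(1/\rho)$. Splitting at $\rho=x$, we bound the integral in (3.2) by

$$C\delta^{1+s}x^{-K-3}+C\delta x^{\varepsilon/2},$$

and the integral in (3.1) by $C\delta^sx^{-K-1}+Cx^{1+\varepsilon}$. Taking $x=\delta^{s/(2K+6)}$ gives Assumption B with a smaller $\varepsilon$.

**REMARK 4.1.** Mixing alone does not imply (4.1). Let $k=1$, let $n$ be even, and let $V_1,V_2,\dots$ be independent and uniform. Put $U_{2j-1}=V_j$ and $U_{2j}=V_j+n^{-3}\bmod1$. Take $c_j=(-1)^j$ and $\varphi_n(u)=n^{-s}\cos(\pi(n+1)u)$, with $0<s<\frac12$. Then (A1) and Assumption B hold, and $\sum c_j\mu_j=0$. With probability tending to one, $R_j$ has the parity of $j$ for every $j$, so (1.1) equals $n^{1-s}$. Hence (A2) cannot be omitted.

## 5. The critical case

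We now show that $\delta^{1+\varepsilon}$ cannot be replaced by $\delta$ in (3.2), whatever proportion $s\in(0,1)$ of the smoothness is assigned to the scores. Let $C^s$ denote the Hölder class of order $s$ on $[0,1]^k$.

**THEOREM 5.1.** *Let $k\ge2$ and $0<s,t<1$. The following are equivalent:*

a) $s+t>1$.

b) *For every $\varphi\in C^s$ and every i.i.d. sequence with copula density $h\in C^t$, there are constants $a_n$ such that*

$$n^{-1/2}\Big(\sum_{j=1}^n\varphi\Big(\frac{R_{nj}}{n+1}\Big)-a_n\Big)$$

*converges to a normal law, possibly degenerate.*

*If $s+t\le1$, there are such $\varphi$ and $h$ for which no choice of centering and scaling gives a nondegenerate normal limit.*

PROOF. That a) implies b) follows from Theorem 4.1 and Example 1a), since here $\sigma_n$ does not depend on $n$.

For the converse it suffices to take $t=1-s$ and $k=2$, since further coordinates may be added independently. Let $y_{l+1}=2^{y_l}$, where the integer $y_1$ is so large that $\sum y_l^{-t}\le\frac12$. Put

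$$\varphi(u)=\sum_ly_l^{-s}\cos2\pi y_l(u_1-u_2),\qquad h(u)=1+\sum_ly_l^{-t}\cos2\pi y_l(u_1-u_2).$$

Then $h$ is a copula density. Since $\sum_ly_l^{-s}(1\wedge y_l\delta)\le C\delta^s$, we have $\varphi\in C^s$, and similarly $h\in C^t$.

Consider the subsequence $n=y^2$, where $y=y_l$. Let $\varphi^-$ be the sum of the terms of $\varphi$ with index less than $l$, and let $\varphi^0$ be the $l$th term. The remaining terms contribute $o(1)$ to the statistic.

The first two derivatives of $\varphi^-$ are $O(\log^2n)$, so Lemma 4.2 applies. The integrals in that lemma vanish, because $h\,\partial_i\varphi^-$ is an odd periodic function of $u_1-u_2$. Also $\varphi^-\to\varphi$ uniformly. Hence

$$n^{-1/2}\sum_j\{\varphi^-(F(U_j))-E\varphi^-(U_j)\}=W_n+o_P(1),\tag{5.1}$$

where $W_n=n^{-1/2}\sum_j\{\varphi(U_j)-E\varphi(U_j)\}$.

To $\varphi^0$ we apply Theorem 2.2 with $\kappa_j(x,\cdot)=\epsilon_x$ and the constant envelope $y^{-s}$. It gives

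$$n^{-1/2}\sum_j\varphi^0(F(U_j))=y^t\int\cos\big(2\pi y(F_1(u_1)-F_2(u_2))\big)\,h(u)\,du+o_P(1).\tag{5.2}$$

Write $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $h(u)=\sum_z\hat h(z)\,\mathrm e(z(u_1-u_2))$. Put

$$B_{ni}(x)=n^{1/2}(F_i(x)-x),\qquad I_i(z)=\int_0^1\mathrm e(B_{ni}(x)+zx)\,dx.$$

The main term in (5.2) is

$$y^t\operatorname{Re}\sum_z\hat h(z)\,I_1(y+z)\overline{I_2(y+z)}.$$

The term $z=-y$ equals $\frac12\operatorname{Re}I_1(0)\overline{I_2(0)}$. All other nonzero terms have $|y+z|\ge y/2$. For them, shift $x$ by $\tau=1/(2|y+z|)\le1/y$, which reverses the sign of the oscillating factor. This gives

$$|I_i(y+z)|\le\tau+\pi\int_0^{1-\tau}|B_{ni}(x+\tau)-B_{ni}(x)|\,dx,$$

so that $E|I_i(y+z)|^2\le C/y$. Since $\sum|\hat h(z)|\le\frac32$, these terms contribute $O_P(y^{t-1})=o_P(1)$.

By Donsker's theorem, $(W_n,B_{n1},B_{n2})$ converges weakly to a centered Gaussian element $(W,B_1,B_2)$, where $B_1,B_2$ are Brownian bridges. Since $E(\varphi(U_1)\mid U_{1i})$ is constant, $W$ is independent of $(B_1,B_2)$. By (5.1) and (5.2), the suitably centered statistic, divided by $n^{1/2}$, converges along the subsequence to $W+Y$, where

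$$Y=\tfrac12\operatorname{Re}\Big(\int_0^1\mathrm e(B_1(x))\,dx\ \overline{\int_0^1\mathrm e(B_2(x))\,dx}\Big).$$

We have $|Y|<\frac12$ a.s., because $B_1$ is continuous and not constant. On the other hand, zero belongs to the support of the law of $(B_1,B_2)$, so $Y$ comes arbitrarily close to $\frac12$ with positive probability. Thus $Y$ is bounded and not constant, and hence not normal.

By Cramér's theorem, a sum of two independent variables is normal only if both are. So $W+Y$ is nondegenerate and not normal. The convergence of types theorem excludes every other normalization. □
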